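# COMBINING MAXSUM AND MAXMIN BY A TARGET: CUBIC TRAJECTORIES FOR A WEIGHTED OBNOXIOUS FACILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

Carrizosa and Romero-Morales (2001) locate an obnoxious facility by a Goal Programming model in which a target moves the criterion from the euclidean maxsum to the maxmin. They give a finite dominating set for each target. We study how far this description of the optimal solutions can be simplified, for $n$ weighted population areas and a square feasible region. As the target varies, $n^3/27-O(n^2)$ circumcenters can each be the unique optimum in turn, and the facility can be forced to make $\Omega(n^3)$ jumps longer than a quarter of the side. The instance has unequal, polynomially bounded weights, and its population lies outside the square. The cubic order is tight for the number of concave arcs of the value function and for the number of sets of affected areas. For the number of unavoidable jumps our upper bound is $O(n^8)$. When the target is fixed and the weights vary, $n^2-O(n^{3/2})$ points of the dominating set can be indispensable, so even the leading constant of its size is optimal.

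*Subject classifications:* Facilities: continuous location. Programming: multiple criteria, parametric.

## 1. INTRODUCTION

Let $S\subset\mathbb R^2$ be a compact simple polygon with $\ell$ edges, and let $A$ be a set of $n$ points, the population areas, with weights $\omega_a>0$. An obnoxious facility at $x\in S$ costs $K-d_a(x)$ to each inhabitant of $a$, where $d_a(x)=|x-a|$ is the euclidean distance and $K$ is a constant. Minimizing the total cost is the *maxsum* problem, and minimizing the highest cost is the *maxmin* problem. The classical compromise is

$$\min_{x\in S}\Big\{(1-\lambda)\sum_{a\in A}\omega_a(K-d_a(x))+\lambda\max_{a\in A}(K-d_a(x))\Big\},\qquad Q(\lambda)$$

with $\lambda\in[0,1]$. Carrizosa and Romero-Morales (2001) replace $\lambda$ by a target $z$ for the individual costs, which gives

$$\min_{x\in S}\sum_{a\in A}\omega_a\max(K-d_a(x),z).\qquad P(z)$$

This truncated cost goes back to Erkut and Neuman (1989).

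We describe the target by its *radius* $r=K-z$. With $s^+=\max(s,0)$, put

$$F(x,r)=\sum_{a\in A}\omega_a(r-d_a(x))^+,\qquad v(r)=\min_{x\in S}F(x,r).$$

The objective of $P(z)$ differs from $F(\cdot,r)$ by a constant. Scaling the weights does not change its solutions, so we do not normalize them. The *affected set* of $(x,r)$ is

$$A^<(x,r)=\{a\in A: d_a(x)<r\},$$

that is, the set of areas whose target is missed.

Let $r_{\min}=\max_{x\in S}\min_a d_a(x)$ and $r_{\max}=\max_{x\in S}\max_a d_a(x)$. Carrizosa and Romero-Morales show that $P(z)$ is the maxmin problem at $r_{\min}$ and the maxsum problem at $r_{\max}$. Their Proposition 4.2 states that, for $r\ge r_{\min}$ and any weights, an optimal solution lies in the set $D_z$ formed by

- the vertices of $S$,
- the points where a circle of radius $r$ centered in $A$ meets an edge of $S$,
- the points of $S$ where two such circles meet.

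A decision maker who has not yet settled on a target needs a *trajectory*, that is, an optimal solution $x(r)$ for each $r\in[r_{\min},r_{\max}]$. We say that a trajectory *jumps* at $r$ if $\limsup_{r'\to r}|x(r')-x(r)|>0$, and we call this number the length of the jump. On a square, $2n+2$ sites solve $Q(\lambda)$ for all $\lambda$ and all weights. In this note we show that $P(z)$ admits no comparable simplification. For suitable weights, every trajectory visits cubically many circumcenters and makes cubically many long jumps. For a suitable $A$ and a fixed target, almost all of $D_z$ is needed as the weights vary.

Finite dominating sets for related obnoxious criteria are given by Saameño Rodríguez et al. (2006) and Lozano et al. (2010). We know of no earlier lower bound for the trajectory or for the dominating sets of $P(z)$. The closest cubic phenomenon known to us is in Rörig et al. (2009), who construct four-dimensional zonotopes with $n$ zones and a planar section with $\Omega(n^3)$ vertices. By duality, such sections describe parametric sums of positive parts of affine functions. Those problems are convex and force no jumps, and our construction is different.

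Upper bounds are collected in §2. In §3 we build the cubic instance, which is the main result. The dominating set for a fixed target is studied in §4, and §5 lists what remains open.

## 2. UPPER BOUNDS

For comparison, we first recall the standard Voronoi argument for $Q(\lambda)$.

**Proposition 2.1.** *If $S$ is a square, some set of at most $2n+2$ points contains an optimal solution to $Q(\lambda)$ for all $\lambda$ and all weights. For fixed weights, each of these points is optimal on an interval of values of $\lambda$, possibly empty.*

**Proof.** The Voronoi diagram of $A$ cuts $S$ into at most $n$ convex polygons. The objective is concave on each of them, so a vertex of the subdivision is optimal. All vertices except possibly the four corners have degree at least three, and Euler's formula bounds the number of vertices by $2n+2$. At a fixed point the objective is affine in $\lambda$, which gives the second assertion. □

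For $P(z)$, call a pair $(x,r)\in S\times(0,\infty)$ *critical* if one of the following holds:

- three points of $A$ are at distance $r$ from $x$;
- two points of $A$ are at distance $r$ from $x$, and $x$ lies on an edge of $S$ not parallel to their bisector;
- one point of $A$ is at distance $r$ from $x$, and $x$ is a vertex of $S$.

There are at most $N=\binom n3+\ell\binom n2+\ell n$ critical pairs. The next lemma adapts the concavity argument of Carrizosa and Romero-Morales by treating $r$ as a third variable.

**Lemma 2.2.** *Let $(x,r)\in S\times(0,\infty)$ not be critical. There is $(e,\tau)\ne(0,0)$, with $e\neq0$ unless $x$ is a vertex of $S$, such that for all small $|s|$ one has $x+se\in S$ and*

$$F(x+se,r+s\tau)=\sum_{a\in A^<(x,r)}\omega_a\big(r+s\tau-d_a(x+se)\big).\tag{1}$$

*In particular, this function of $s$ is concave near $0$.*

**Proof.** The set $T=\{a:d_a(x)=r\}$ has at most two elements. If $x$ is a vertex, then $T$ is empty and we take $(e,\tau)=(0,1)$.

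Otherwise, choose $e\ne0$ parallel to the edge containing $x$, if there is one, and parallel to the bisector of $T$, if $|T|=2$. The two conditions are compatible because the pair is not critical. Then $\nabla d_a(x)\cdot e$ has a common value $\tau$ for all $a\in T$ (take $\tau=0$ if $T$ is empty). By convexity, $d_a(x+se)\ge r+s\tau$ for $a\in T$, so these areas contribute zero. For the other areas, the sign of $r+s\tau-d_a(x+se)$ is constant for small $|s|$. □

Our lower bound will use a problem in which the target is also a variable. For $0<\kappa<\sum_a\omega_a$, consider

$$\min_{x\in S,\ r\ge0}\ F(x,r)-\kappa r.\qquad C(\kappa)$$

By linear programming duality, $\max_{r\ge0}(\kappa r-F(x,r))$ is the total distance from $x$ to its $\kappa$ nearest inhabitants (Rockafellar and Uryasev 2000, Ogryczak and Tamir 2003). Thus $C(\kappa)$ is the anti-centrum problem, with inhabitants counted in place of areas.

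**Proposition 2.3.** *For any polygon $S$ and any weights:*

1. *The function $v$ is concave on every interval of positive radii that contains no radius of a critical pair.*
2. *Each problem $C(\kappa)$ has a critical optimal pair. Hence $N$ sites solve all of them.*
3. *There are at most $\sum_{i=0}^3\binom ni$ affected sets.*

**Proof.** Suppose that $v$ is not concave on such an interval. Then it falls below its chord over some subinterval $[r_1,r_2]$. Let $\kappa$ be the slope of this chord. The minimizers of $F(x,r)-\kappa r$ on $S\times[r_1,r_2]$ form a compact set, and all have $r_1<r<r_2$.

Choose a minimizer of largest euclidean norm. By Lemma 2.2, it is the midpoint of a feasible segment on which the objective is concave, and therefore constant. One endpoint of the segment is a minimizer of larger norm. This contradiction proves part 1.

The objective of $C(\kappa)$ vanishes at $r=0$, takes negative values, and tends to infinity with $r$, uniformly in $x$. Its minimizers thus form a nonempty compact subset of $S\times(0,\infty)$. By the same argument, one of largest norm is critical, which is part 2.

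Open discs have Vapnik–Chervonenkis dimension three. A family of this dimension induces at most $\sum_{i=0}^3\binom ni$ subsets on $n$ points (Sauer 1972), and part 3 follows. □

Jumps may also occur between critical radii. To count them we must compare sums of square roots, for which we use the following consequence of the Wronskian bound of Koiran et al. (2015). Let $\phi_1,\dots,\phi_k$ be linearly independent analytic functions on an interval, let $W_j$ be the Wronskian of the first $j$, and let $Z$ count distinct zeros. Then

$$Z(\phi_1+\dots+\phi_k)\le k+3\sum_{j=1}^k Z(W_j).\tag{2}$$

**Proposition 2.4.** *If $S$ is a square, some trajectory has $O(n^8)$ jumps.*

**Proof.** As $r$ varies, the points of $D_z$ move along $O(n^2)$ curves $o+s(r)e$, where $s(r)=\sqrt{r^2-h^2}$ and $e$ is a unit vector or zero. Each curve is feasible on an interval of radii, and along it each $d_a^2$ is a polynomial of degree at most two in $s$.

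Fix two curves, with parameters $s$ and $\tilde s$. Cut their common interval into $O(n)$ open pieces on which both affected sets are constant and each distance is positive or identically zero. On a piece, the difference of the two costs is a linear combination of at most $2n+1$ functions $\sqrt{q(s)}$ or $\sqrt{q(\tilde s)}$, with $\deg q\le2$. (The function $r$ is itself of this form.) If the difference is not identically zero, write it as a sum of linearly independent multiples of these functions.

By induction, the $i$-th derivative of $\sqrt{q(s)}$ with respect to $r$ is $\sqrt q\,(qs^2)^{-i}$ times a polynomial of degree at most $3i$ in $(r,s)$. Hence $W_j$ is a nowhere vanishing factor times a polynomial of degree at most $4j^2$ in $(r,s,\tilde s)$. It is not identically zero, because the functions are analytic and independent. The analytic arc $(r,s(r),\tilde s(r))$ lies on an irreducible curve of degree at most four, so Bézout's theorem gives $Z(W_j)\le16j^2$. By (2), the difference has $O(n^3)$ zeros on the piece.

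Over all pairs of curves, there are $O(n^4\cdot n\cdot n^3)$ such zeros and endpoints of pieces. Between two consecutive ones, a single curve remains optimal. □

## 3. A CUBIC TRAJECTORY

### 3.1. The Instance

We place equally spaced *villages* on three rays, far from $S$. The cost of each row of villages is nearly a convex quadratic plus a nonnegative ripple, and the ripple vanishes when the facility is at distance $r$ from one of the villages. Three heavy *cities* contribute a concave cost that cancels the quadratic in $x$. Only the ripples remain, so the facility seeks a point at distance $r$ from one village on each ray. The spacings are chosen so that each triple of villages offers such a point at a different radius.

Let $m\ge8$ be even, and set

$$(p_1,p_2,p_3)=(m-1,m,m+1),\qquad M=p_1p_2p_3=m^3-m,\qquad L=540M^3.$$

For $j=1,2,3$, let $h_j=M/p_j$ and $B_j=\{0,h_j,\dots,(p_j-1)h_j\}$. Thus

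$$h_1=m^2+m,\qquad h_2=m^2-1,\qquad h_3=m^2-m.$$

Let $u_1,u_2,u_3$ be unit vectors at mutual angles of $120^\circ$. The feasible region is $S=[-M,M]^2$. On the ray spanned by $u_j$ we place

- a city at $Lu_j$, with weight $2L$;
- a village at $(2L+\beta)u_j$ for each $\beta\in B_j$, with weight $5M+h_j$ if $\beta$ is the first or last element of $B_j$, and weight $2h_j$ otherwise.

There are $n=3m+3$ areas, and their weights are integers of order $O(n^9)$.

A *triple* is an element $b=(b_1,b_2,b_3)$ of $B_1\times B_2\times B_3$. It selects one village on each ray, and there are $M$ triples. Define

$$\sigma(b)=b_1+b_2+b_3,\qquad y_b=\tfrac23\sum_j b_ju_j.$$

**Lemma 3.1.** *The integers $\sigma(b)$ are pairwise distinct and lie in $[0,3M)$. Moreover, $|y_b|\le 2M/3$.*

**Proof.** Since $m$ is even, the numbers $p_j$ are pairwise coprime. If $b_j=i_jh_j$, then $\sigma(b)\equiv i_jh_j\pmod{p_j}$, and $h_j$ is invertible modulo $p_j$. Hence $\sigma(b)$ determines each $i_j$. The range follows from $0\le b_j<M$. Finally, the convex function $|\sum_jb_ju_j|$ is at most $M$ at every vertex of $[0,M]^3$. □

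From now on write $r=2L+t$ and $\xi_j=t+u_j\cdot x$. Then

$$\sum_j\xi_j=3t,\qquad \sum_j\xi_j^2=3t^2+\tfrac32|x|^2,\qquad x=\tfrac23\sum_j\xi_ju_j.\tag{3}$$

At $x=y_b$ one has

$$\xi_j=b_j+t-\sigma(b)/3.\tag{4}$$

Let $\delta_j$ be the distance from $\xi_j$ to $B_j$, and let $\delta=\delta_1+\delta_2+\delta_3$. Let $\bar b$ be a triple with $|\xi_j-\bar b_j|=\delta_j$ for each $j$. By (3),

$$|3t-\sigma(\bar b)|\le\delta,\qquad |x-y_{\bar b}|\le\delta.\tag{5}$$

Define the ripples

$$\psi_j(\xi_j)=\begin{cases}\delta_j(h_j-\delta_j)&\text{if }0\le\xi_j\le M-h_j,\\ \delta_j(5M-\delta_j)&\text{otherwise,}\end{cases}$$

and put

$$\Phi(x,t)=\sum_j\psi_j(\xi_j),\qquad \gamma(t)=3t^2+15Mt+6L(L+t).$$

**Lemma 3.2.** *For $x\in S$ and $-2M\le t\le3M$, all three cities are affected, and*

$$|F(x,2L+t)-\gamma(t)-\Phi(x,t)|\le\tfrac1{10},\tag{6}$$

$$\Phi(x,t)\ge(m^2-m-1)\min(\delta,1).\tag{7}$$

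**Proof.** Let $u$ be a unit vector and $R\ge L$, so that $R\ge2|x|$. Put $d=|x-Ru|$ and $w=|x|^2-(u\cdot x)^2$. Then

$$d=R-u\cdot x+\frac{w}{d+R-u\cdot x}.$$

The denominator differs from $2R$ by at most $2|x|$, and so it is at least $R$. Since $|x|\le\sqrt2M$, we obtain

$$0\le d-R+u\cdot x\le\frac{2M^2}{R},\qquad \Big|d-R+u\cdot x-\frac w{2R}\Big|\le\frac{3M^3}{R^2}.\tag{8}$$

Each city is at distance at most $L+\sqrt2M<r$ from $x$, so it is affected. The values of $w$ for $u_1,u_2,u_3$ sum to $\frac32|x|^2$. By the second inequality in (8), the cities contribute

$$6L(L+t)-\tfrac32|x|^2\tag{9}$$

to $F$, with error at most $18M^3/L$.

For the village $a=(2L+\beta)u_j$, the first inequality in (8) gives

$$|r-d_a(x)-(\xi_j-\beta)|\le M^2/L.\tag{10}$$

The villages on ray $j$ have total weight $10M+2h_j(p_j-1)$, which lies between $10M$ and $12M$. Hence, with error at most $36M^3/L$, the villages contribute $\sum_jg_j(\xi_j)$, where

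$$g_j(\xi)=\sum_{\beta\in B_j}\omega_{(2L+\beta)u_j}(\xi-\beta)^+.$$

We claim that $g_j(\xi)=\xi^2+5M\xi+\psi_j(\xi)$. Both sides are continuous and vanish for $\xi\le0$. Both are piecewise affine with breakpoints in $B_j$, because $\psi_j''=-2$ off $B_j$. The derivative of $\psi_j$ increases by $5M+h_j$ at the two extreme elements of $B_j$ and by $2h_j$ at the others. These are the weights of the villages, so the claim holds.

By (3),

$$\sum_jg_j(\xi_j)=3t^2+\tfrac32|x|^2+15Mt+\Phi(x,t).$$

Adding (9) gives (6), since $54M^3/L=1/10$.

For (7), first let $0\le\xi_j\le M-h_j$. Then $\delta_j\le h_j/2$, and so $\psi_j\ge(h_j-1)\min(\delta_j,1)$. Otherwise $\delta_j\le(2+\sqrt2)M+h_j<4M$, so $\psi_j\ge M\delta_j$ and the same bound holds. Summing over $j$ and using $h_j\ge m^2-m$ completes the proof. □

### 3.2. The Optimal Solutions

We now show that every triple of villages is used.

**Proposition 3.3.** *For each triple $b$, the three selected villages lie on a circle with center $x_b$ interior to $S$ and radius $r_b\in(r_{\min},r_{\max})$. Moreover:*

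1. *The pair $(x_b,r_b)$ is the unique optimal solution to $C(\kappa_b)$, where $\kappa_b=6L+15M+2\sigma(b)$.*
2. *The point $x_b$ is the unique optimal solution to $P(K-r_b)$, and $v$ is not concave on any neighborhood of $r_b$.*
3. *The radii $r_b$ increase strictly with $\sigma(b)$. The $M$ points $x_b$ are distinct, and so are the $M$ sets $A^<(x_b,r_b)$.*

**Proof.** By (10), which holds for every $t$, no village is affected when $t\le-2M$ and all are affected when $t\ge3M$. The number $\kappa_b$ exceeds the weight $6L$ of the cities. It is less than $6L+21M$, and hence less than the total weight. For fixed $x$, the objective of $C(\kappa_b)$ therefore decreases strictly for $t\le-2M$ and increases strictly for $t\ge3M$. So Lemma 3.2 applies to any optimal pair $(x,2L+t)$.

By (6), up to an additive constant and an error of at most $1/10$, the objective is

$$\tfrac13(3t-\sigma(b))^2+\Phi(x,t).$$

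By (4), this expression vanishes at the feasible point $x=y_b$, $t=\sigma(b)/3$. It is thus at most $1/5$ at an optimal pair. From (7) and $m^2-m-1\ge55$ we get

$$|3t-\sigma(b)|<0.8,\qquad \delta<0.01.$$

Now (5) gives $|\sigma(\bar b)-\sigma(b)|<1$, and $\bar b=b$ by Lemma 3.1. Every optimal pair therefore satisfies

$$|\xi_j-b_j|<0.01,\qquad |3t-\sigma(b)|<0.01,\qquad |x-y_b|<0.01.\tag{11}$$

In particular, $x$ is interior to $S$.

By (10) and (11), a village $(2L+\beta)u_j$ is at distance less than $r$ from $x$ if $\beta<b_j$, and at distance greater than $r$ if $\beta>b_j$. The cities are at distance less than $r$. Only the three selected villages can be at distance exactly $r$.

Suppose that $(x,r)$ is not critical, and take $e\neq0$ as in Lemma 2.2. The cities are affected and not collinear, so one of them is off the line $x+\mathbb Re$. Then (1) is strictly concave in $s$, which contradicts optimality. Hence $(x,r)$ is critical. Since $x$ is interior, all three selected villages are at distance $r$ from it. At most one circle passes through three points, and part 1 follows.

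We have $r_b>r_{\min}$ because at radius $r_b$ the cities are affected from every point of $S$. We have $r_b<r_{\max}$ because $r_b$ is the distance from a village to an interior point of $S$.

Part 1 implies that $x_b$ is the only minimizer of $F(\cdot,r_b)$, and that $v(r)-\kappa_br$ has a strict minimum at $r_b$. This is part 2.

Let $b\ne b'$. If $x_b=x_{b'}$, then by (11) the three integers $b_j-b'_j$ are all within $0.02$ of $r_b-r_{b'}$, so they are equal. Their common value is a multiple of $h_1$, $h_2$ and $h_3$, hence of $M$, and so it is zero. This contradiction shows that the centers are distinct.

Adding the strict optimality inequalities of part 1 for $b$ and $b'$ gives $(\kappa_{b'}-\kappa_b)(r_{b'}-r_b)>0$, so the radii increase with $\sigma$. Finally, $A^<(x_b,r_b)$ consists of the cities and, on each ray $j$, the villages with $\beta<b_j$. This set determines $b$. □

Many pairs of consecutive radii have centers far apart, and the facility cannot travel continuously between them.

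**Proposition 3.4.** *In this instance, every trajectory has at least $(m-2)(m-3)(m-6)/4$ jumps longer than a quarter of the side of $S$.*

**Proof.** Take $b=(i_1h_1,i_2h_2,i_3h_3)$ with

$$1\le i_1\le \tfrac m2-3,\qquad 2\le i_2\le m-2,\qquad \tfrac m2+1\le i_3\le m-1,$$

and put

$$b'=b+\big(\tfrac m2h_1,\,-h_2,\,-\tfrac m2h_3\big).$$

There are $(m-2)(m-3)(m-6)/4$ choices of $b$. Both $b$ and $b'$ are triples, and neither uses an extreme element of any $B_j$. Also,

$$\sigma(b')-\sigma(b)=\tfrac m2\cdot2m-(m^2-1)=1.$$

By Proposition 3.3, the open intervals $(r_b,r_{b'})$ are nonempty and pairwise disjoint. We will find a long jump in each.

Let $r=2L+t\in[r_b,r_{b'}]$. By (11),

$$\sigma(b)-0.01<3t<\sigma(b')+0.01.\tag{12}$$

Thus $3t$ is within $1/2$ of $\sigma(b)$ or of $\sigma(b')$. At the corresponding point $y_b$ or $y_{b'}$, equation (4) gives $\delta_j\le1/6$ and $0\le\xi_j\le M-h_j$ for each $j$. At that point, therefore,

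$$\Phi\le(h_1+h_2+h_3)/6<m^2/2.$$

By (6), every optimal solution $x$ at radius $r$ has $\Phi(x,t)\le m^2/2+1/5$. Since $m\ge8$, inequality (7) yields $\delta<0.6$. By (5) and (12), the integer $\sigma(\bar b)$ equals $\sigma(b)$ or $\sigma(b')$, so $\bar b\in\{b,b'\}$. By (5) again, $x$ lies in one of the closed unit discs $U$ and $U'$ centered at $y_b$ and $y_{b'}$.

These discs are far apart. Indeed, $|u_1-u_3|=\sqrt3$ and

$$(u_1-u_3)\cdot(y_{b'}-y_b)=\tfrac m2(h_1+h_3)=m^3.$$

Their distance is thus at least $m^3/\sqrt3-2>M/2$, while the side of $S$ is $2M$.

By compactness, a trajectory is continuous at every radius where the optimum is unique. Hence, within $[r_b,r_{b'}]$, it lies in $U$ near $r_b$ and in $U'$ near $r_{b'}$. So

$$r^*=\sup\{r\in[r_b,r_{b'}]:x(r)\in U\}$$

belongs to $(r_b,r_{b'})$. Every neighborhood of $r^*$ contains radii mapped into each of the two discs, and the trajectory jumps there by more than $M/2$. □

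**Corollary 3.5.** *For a square and $n$ areas with arbitrary positive weights, the worst case of each of the following quantities lies between $n^3/27-O(n^2)$ and $n^3/6+O(n^2)$:*

1. *the least number of intervals of concavity of $v$ that cover $[r_{\min},r_{\max}]$;*
2. *the number of affected sets met along a trajectory;*
3. *the least number of sites that solve $C(\kappa)$ for all $\kappa$.*

*The worst case of the least number of jumps of a trajectory is at least $n^3/108-O(n^2)$ and at most $O(n^8)$.*

**Proof.** The upper bounds are Propositions 2.3 and 2.4. For the lower bounds, take the largest even $m$ with $3m+3\le n$. Complete the instance with at most five areas at distance greater than $2L+3M$ from $S$. They leave $F$ unchanged for $t\le3M$ and can only increase it elsewhere, so Propositions 3.3 and 3.4 still hold. □

**Example 3.6.** For $m=32$ the instance has $99$ areas. At most $200$ sites solve $Q(\lambda)$ for all $\lambda$, with at most $199$ changes of site. Every trajectory of $P(z)$ passes through $32{,}736$ distinct circumcenters and makes at least $5{,}655$ jumps longer than a quarter of the side of the square.

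## 4. THE DOMINATING SET FOR A FIXED TARGET

The set $D_z$ does not depend on the weights. On a square it has at most

$$4+8n+n(n-1)=n^2+7n+4$$

points. We show that, in the worst case, no dominating set independent of the weights is asymptotically smaller.

In this section $S=[-2,2]^2$ and $z=K-1$, so that $r=1$. For $0<\eta<1$, let $G=\eta\mathbb Z^2\cap[-4,4]^2$. Every point of $[-3,3]^2$ is at distance less than $\eta$ from $G$.

**Lemma 4.1.** *Let $A\supseteq G$, and let $a,a'\in A$ satisfy $20\eta\le|a-a'|\le\sqrt2$. Any $x\in S$ with $d_a(x)=d_{a'}(x)=1$ is the unique optimal solution to $P(z)$ for some positive weights.*

**Proof.** Choose orthonormal coordinates with origin $x$ in which $a$ and $a'$ are $(\pm\alpha,-\beta)$, where $\alpha^2+\beta^2=1$ and $10\eta\le\alpha\le\beta$. Let $c\in G$ be within $\eta$ of the point with coordinates $(0,1/2)$, so that $d_c(x)<1$. Define

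$$H(y)=\sum_{g\in A:\ d_g(x)\ge1}(1-d_g(y))^+,\qquad V(y)=(1-d_c(y))^+-(1-d_c(x)).$$

Both functions vanish at $x$. We claim that there is $\varepsilon>0$ with

$$\max(H(y),V(y))\ge\varepsilon|y-x|\quad\text{for each }y\in S.\tag{13}$$

Write $y=x+\rho e$, with $\rho>0$ and $e=(e_1,e_2)$ a unit vector. There are three cases.

1. Let $\rho\ge2\eta$. Take $g\in G$ at distance less than $\eta$ from $y+(1-\eta)e$. Then $d_g(y)<1$ and $d_g(x)>\rho+1-2\eta\ge1$, so $H(y)>0$. By compactness, $H(y)/\rho$ has a positive lower bound on this part of $S$.

2. Let $\rho<2\eta$ and $e_2\le\alpha/2$. Then $\alpha|e_1|-\beta e_2\ge\alpha/3$. For $e_2\ge0$ this follows from $|e_1|\ge\sqrt3/2$, and for $e_2<0$ it follows from $\beta\ge\alpha$. So for some $g\in\{a,a'\}$,
$$1-d_g(y)^2=\rho\big(2\alpha|e_1|-2\beta e_2-\rho\big)\ge\eta\rho.$$
Hence $H(y)\ge\eta\rho/2$.

3. Let $\rho<2\eta$ and $e_2>\alpha/2$. Then
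$$d_c(x)^2-d_c(y)^2\ge\rho(e_2-2\eta-\rho)\ge\eta\rho.$$
Hence $V(y)\ge\eta\rho/2$.

This proves (13). Since $H\ge0$ and $V(y)\ge-|y-x|$, it follows that

$$V(y)+(1+1/\varepsilon)H(y)\ge\varepsilon|y-x|\quad\text{for each }y\in S.$$

Give weight $1$ to $c$, weight $1+1/\varepsilon$ to each $g$ with $d_g(x)\ge1$, and weight $0$ to the remaining areas. Then add $\varepsilon/(2n)$ to every weight. Each function $(1-d_g)^+$ is $1$-Lipschitz, so $F(y,1)-F(x,1)\ge\varepsilon|y-x|/2$ on $S$. □

**Proposition 4.2.** *For every large $n$ there is a set $A$ of $n$ areas, with $r_{\min}<1<r_{\max}$, such that $n^2-O(n^{3/2})$ points of $D_z$ are each the unique optimal solution to $P(z)$ for some positive weights. Any set that contains an optimal solution for all positive weights must contain all these points.*

**Proof.** Take $\eta=n^{-1/4}$, so that $|G|=O(\sqrt n)$. Let $A_0$ consist of $n-|G|$ points of $[-1/2,1/2]^2$ at mutual distances $\Omega(n^{-1/2})$. After a small perturbation, $A_0$ is disjoint from $G$ and no three of its points lie on a circle of radius one. Put $A=G\cup A_0$. Since $G\subseteq A$, we have $r_{\min}<1<r_{\max}$.

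Each point of $A_0$ has $O(n\eta^2)=O(\sqrt n)$ others within distance $20\eta$. Hence $\binom n2-O(n^{3/2})$ pairs from $A_0$ satisfy the hypothesis of Lemma 4.1. The unit circles centered at such a pair meet in two points, both in $S$. Different pairs give different points, because no unit circle contains three points of $A_0$. The lemma applies to each of these points. □

## 5. CONCLUSIONS

A target is easier to interpret than the coefficient of a convex combination, but for an obnoxious facility it can produce many more optimal solutions. On a square, linearly many sites serve all convex combinations and all weights. With a fixed target and variable weights, the quadratic dominating set of Carrizosa and Romero-Morales is optimal up to lower-order terms. With fixed weights and a variable target, the numbers of affected sets and of concave arcs of the value function are $\Theta(n^3)$ in the worst case, and cubically many long jumps may be unavoidable.

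These results concern exact optimality, and they do not exclude much smaller families of approximate solutions. Two questions remain open. The first is the order of the worst-case number of jumps, which we have placed only between $n^3$ and $n^8$. The second is whether a cubic trajectory exists with equal weights, since our construction depends on three heavy cities.
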